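# Mixed Differential Privacy at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *TailMix*, a differentially private algorithm for convex learning from $m$ public and $n$ private samples whose excess risk has the optimal tail. Golatkar et al. bounded the expected excess risk in this setting. Later work showed that, in expectation, one cannot essentially beat the better of two baselines: discarding the private data, or treating all data as private. We show that at high confidence one can. For $L$-Lipschitz convex losses, a $c$-strongly convex population risk and Gaussian privacy parameter $\rho$, the minimax excess risk at failure probability $e^{-s}$ is, up to universal constants,

$$\frac{L^2}{c}\min\left\{1,\ \frac{s}{m+\min\{n,\rho n^2\}}+\min\left\{\frac{d}{\rho n^2},\ \frac1m+\frac{s^2}{m^2}\right\}\right\}.$$

This holds for all sample sizes, dimensions $d$ and privacy levels, and it can be smaller than both baselines by a factor of order $\sqrt m$. TailMix attains it for all $s$ at once, needs no smoothness, and requires only quadratic growth in place of strong convexity.

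## 1. Introduction

A differentially private model is usually trained once, because every further run spends privacy budget. It therefore matters how likely that one run is to fail. Public data from the same distribution can help, but it is often scarce, and a small sample has a real chance of being unrepresentative.

Golatkar et al. [1] call learning from both kinds of data *mixed differential privacy*. Their main theorem concerns $m$ public and $n$ private samples, with $N=m+n$. For $L$-Lipschitz convex losses and a $c$-strongly convex population risk, it bounds the expected excess risk of public pre-training followed by noisy gradient descent (NoisyGD) by

$$\frac{4\sqrt d\,L^2}{c\sqrt m\,N\sqrt{2\rho}}+\text{two generalization gaps}.\tag{1}$$

Up to a constant, the first term is the geometric mean of the public-only rate $L^2/(cm)$ and the privacy cost $dL^2/(c\rho N^2)$ of fully private training. Lowy et al. [2] and Ullah et al. [3] later proved that the better of these two baselines is minimax optimal in expectation, up to logarithmic factors. At failure probability $e^{-s}$, however, the public-only rate grows by a factor $s$, while the fully private rate still depends on $d$.

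*Can private data that is too high-dimensional to train on still make training on the public data reliable?*

It can, and we determine by how much. To see why, consider estimating the mean of a distribution on the unit ball with covariance $\Sigma$. With probability $1-e^{-s}$, the public average has squared error of order at most

$$\frac{\operatorname{tr}\Sigma}{m}+\frac{s\|\Sigma\|}{m}+\frac{s^2}{m^2}.$$

The middle term comes from directions of large variance. There are few of them, since $\operatorname{tr}\Sigma\le1$. The public data reveals these directions, and the private data can correct the estimate along them at a cost that does not depend on $d$. The last term has a different cause: with probability about $e^{-s}$, the public sample misses a sub-population of mass $s/m$.

For a general non-smooth loss, the directions of large gradient variance change with the iterate, and we cannot afford to estimate them at each step. Instead, we multiply the noisy private gradient by the running second-moment matrix of the public gradients. The growth of this matrix creates a negative term in the convergence analysis, which absorbs the fluctuations of the public gradients.

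Our contributions are the following. **(1)** We give one algorithm that attains the rate in the abstract at every confidence level, under weaker assumptions than those of (1) (Theorem 3). **(2)** We prove a matching lower bound in all parameters, with no logarithmic gap (Theorem 4). **(3)** We deduce that mixing can beat both baselines by a polynomial factor in the setting of [1], and we obtain the optimal rate without curvature as well (Sec. 4).

## 2. Related Work

The minimax results we know for general convex learning with public data concern the expected risk. We study its quantiles.

**Limits of public data.** The closest works are [2, 3], whose lower bounds cover convex and strongly convex problems. Setlur et al. [4] reach a similar negative conclusion for Gaussian problems with distribution shift. Our rate agrees with [2, 3] at constant confidence, and we do not claim that case as new.

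**Benefits of public data.** Gains over both baselines are known for a specially constructed non-convex problem [5] and for VC classes [6]. In [6], as in our Corollary 7, the confidence costs only $s/\alpha$ public samples at accuracy $\alpha$. That work covers the hypothesis class using public data, as [3] does for generalized linear models with unlabeled public data. General convex losses do not admit covers of dimension-free size.

**High-probability bounds.** Without public data, Asi et al. [7] obtain $\frac{L^2}{c}\tilde O\big(\frac sn+\frac{ds^2\log(1/\delta)}{n^2\epsilon^2}\big)$ under quadratic growth and $(\epsilon,\delta)$-privacy. Their algorithm, unlike ours, does not need to know $c$. Lowy [8] gives high-probability bounds for pure privacy with heavy tails.

**Public preconditioning.** Public data is used to project or precondition private gradients in [1, 9, 10, 11]. The dimension-free guarantees in this line assume low-rank or related structure, which we do not. Our analysis borrows the idea of cancelling a variance term with increasing learning rates from adversarial bandits [12].

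**Analysis.** Our outer loops adapt epoch doubling [13], private localization [14] and proxBoost [15]. We also use output perturbation [16] and a version of the principle that privacy makes data reusable [17]. Our lower bound combines two-point testing, fingerprinting [18] as used in [2, 3], and packing for concentrated privacy [19].

## 3. Method

**Notation.** The public data $\tilde z_1,\dots,\tilde z_m$ and private data $z_1,\dots,z_n$ are i.i.d. from $\mathcal D$. The set $\mathcal W\subset\mathbb R^d$ is closed and convex. The loss $\ell(w,z)$ is integrable in $z$, and convex and $L$-Lipschitz in $w$. We may assume this on all of $\mathbb R^d$, by passing to the extension $\inf_{v\in\mathcal W}\{\ell(v,z)+L\|w-v\|\}$. We write $\nabla\ell$ for a measurable choice of subgradient.

The risk is $\mathcal R(w)=\mathbb E\,\ell(w,z)$, and $\mathcal R^*$ is its minimum on $\mathcal W$. It has *$c$-quadratic growth* if its set of minimizers $\mathcal W^*$ is nonempty and

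$$\mathcal R(w)-\mathcal R^*\ge\tfrac c2\operatorname{dist}(w,\mathcal W^*)^2\qquad\text{for all }w\in\mathcal W.$$

This is implied by $c$-strong convexity. We write $\|v\|_A^2=v^\top Av$ and $\Pi$ for Euclidean projection. The letter $C$ denotes universal constants, and $1/0=\infty$.

### 3.1. Differential privacy

We use the Gaussian privacy guarantee of [1].

**Definition 1** ([20]). An algorithm is *$\rho$-private* if it is $\sqrt{2\rho}$-Gaussian differentially private for every fixed public dataset. That is, its outputs on two private datasets differing in one record are at least as hard to distinguish, at every significance level, as $\mathcal N(0,1)$ and $\mathcal N(\sqrt{2\rho},1)$.

Here one record is replaced, whereas in [1] it is added or removed. This affects only constants (Appendix A).

### 3.2. TailMix

**The rate.** Put $K=\min\{n,\rho n^2\}$ and, for $s\ge1$,

$$\Psi(s)=\Psi_{m,n}(s)=\min\left\{1,\ \frac{s}{m+K}+\min\left\{\frac{d}{\rho n^2},\ \frac1m+\frac{s^2}{m^2}\right\}\right\}.$$

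**Regularization.** Like [1], we first analyze a problem regularized around a reference point. The algorithms Refine and TailMix are defined at the end of this section. Neither takes $s$ as an input.

**Theorem 2** (Regularized risk). *For any $w_{\rm ref}\in\mathcal W$ and $\lambda>0$, $\mathrm{Refine}(w_{\rm ref},\lambda)$ is $\rho$-private. For every $s\ge1$, its output satisfies, with probability at least $1-e^{-s}$,*

$$\mathcal R(\hat w)\le\min_{w\in\mathcal W}\Big\{\mathcal R(w)+\frac\lambda2\|w-w_{\rm ref}\|^2\Big\}+C\frac{L^2}{\lambda}\Psi(s).$$

**Benefit of mixing.** Learning $w_{\rm ref}$ from both datasets gives the main result.

**Theorem 3** (Excess risk at every confidence level). *TailMix is $\rho$-private. If $\mathcal R$ has $c$-quadratic growth, then for every $s\ge1$ its output satisfies*

$$\Pr\Big[\mathcal R(\hat w)-\mathcal R^*>C\frac{L^2}{c}\Psi(s)\Big]\le e^{-s}.$$

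No algorithm does better, even one tuned to a single $s$.

**Theorem 4** (Lower bound). *Fix $d\ge1$, $m,n\ge0$, $\rho,L,c>0$ and $s\ge3$. There is an $L$-Lipschitz, $c$-strongly convex quadratic loss on a ball in $\mathbb R^d$ such that every $\rho$-private algorithm has, for some $\mathcal D$,*

$$\Pr\Big[\mathcal R(\hat w)-\mathcal R^*\ge\frac1C\,\frac{L^2}{c}\Psi(s)\Big]>e^{-s}.$$

**Proximal step.** The basic task in our algorithms is to estimate

$$u=\arg\min_{w\in\mathcal W}\ \mathcal R(w)+\tfrac\lambda2\|w-x\|^2$$

for a given $x\in\mathcal W$. By passing to the loss $w'\mapsto\frac{\lambda}{L^2}\ell(x+\frac L\lambda w',z)$, we may take $x=0$ and $L=\lambda=1$. Algorithms 1 and 2 are written in these units. Let $\mathcal V=\{w\in\mathcal W:\|w\|\le1\}$ and $g(w,z)=\nabla\ell(w,z)+w$.

**Public preconditioning.** Algorithm 1 uses each public sample at most once, at a random time. The privacy noise enters only through a matrix $S_t$ of trace at most $r$, so its effect does not depend on $d$.

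> **Algorithm 1: Publicly preconditioned NoisyGD** (for $1\le m\le K$).
>
> Set $T=m^2$, $p=\frac1{8m}$, $\eta=\frac{32}T$, $\sigma^2=\frac{100T}K$, $r=\min\{m,\frac Km\}$ and $\kappa=\frac r{4m}$.
>
> 1. Draw i.i.d. Bernoulli($p$) variables $b_1,\dots,b_T$. If $\sum_tb_t>m$, return $0$.
> 2. Set $w_1=0$ and $S_1=0$. For $t=1,\dots,T$:
>    - If $b_t=1$, let $g_t=g(w_t,\tilde z)$ for the next unused public sample $\tilde z$. Otherwise let $g_t=0$.
>    - Let $h_t=\frac1n\sum_ig(w_t,z_i)+\sigma\xi_t$, with $\xi_t\sim\mathcal N(0,I)$.
>    - Let $v_t=g_t/p+S_th_t$ and $S_{t+1}=S_t+\kappa g_tg_t^\top$.
>    - Let $w_{t+1}$ be the projection of $w_t-\eta v_t$ onto $\mathcal V$ in the norm $\|\cdot\|_{(I+S_{t+1})^{-1}}$.
> 3. Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

**Low dimensions.** For small $d$ a purely private estimate may be better, and which estimate wins depends on $s$. We avoid choosing between them by projecting $\bar w$ onto a ball around the private estimate. Below, the *regularized ERM* of a dataset minimizes its average loss plus $\frac12\|w\|^2$ over $\mathcal W$.

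> **Algorithm 2: $\mathrm{Prox}(x,\lambda)$.**
>
> 1. If $m=n=0$, return $0$. If $m>K$, return the regularized ERM of the public data.
> 2. Run Algorithm 1 to obtain $\bar w$. If $m=0$, set $\bar w=0$ instead.
> 3. Let $y$ be the regularized ERM of the private data plus $\mathcal N(0,\frac4{\rho n^2}I)$ noise. Let $\mathcal B$ be the ball of radius $r_0=\frac2n\sqrt{d/\rho}$ around $y$.
> 4. Return $\Pi_{\mathcal V}(\Pi_{\mathcal B}(\bar w))$.

**Final algorithm.** An *$f$-block* consists of $\lfloor fm\rfloor$ public and $\lfloor fn\rfloor$ private samples that have not been used before. In each routine, $m$, $n$ and $N$ refer to the data passed to it, and $J=\lceil\log_2(N+2)\rceil$.

> **Algorithm 3: $\mathrm{Refine}(w_{\rm ref},\lambda)$.** Set $x_0=w_{\rm ref}$. For $k=1,\dots,J$, compute $x_k=\mathrm{Prox}(x_{k-1},8^{k-1}\lambda)$ on a $2^{-k}$-block. Return $x_J$.

> **Algorithm 4: TailMix.** Start at any $x\in\mathcal W$. For $k=J,J-1,\dots,1$, replace $x$ by $\mathrm{Prox}(x,c/64)$ computed on a $2^{-k-1}$-block. Return $\mathrm{Refine}(x,c)$ computed on a $\frac12$-block.

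**Proposition 5.** *Algorithms 2, 3 and 4 are $\rho$-private.*

In total, TailMix uses $O(nm^2)$ subgradient evaluations, $O(m^2+J)$ projections and $O(J)$ regularized ERM solves.

## 4. Results

**Baselines considered.** *Only-Public* algorithms ignore the private data. *Fully-Private* algorithms protect all $N$ samples. Applying Theorems 3 and 4 with sample sizes $(m,0)$ and $(0,N)$ gives the best rate attainable by any algorithm of either kind.

| Method | Optimal rate | Example |
|---|---|---|
| Only-Public | $s/m$ | $m^{-1/2}$ |
| Fully-Private | $s/N+(d+s)/(\rho N^2)$ | $1$ |
| Mixed (TailMix) | $\Psi(s)$ | $m^{-1}$ |

*Table 1. Excess risk at failure probability $e^{-s}$, in units of $L^2/c$, up to constants and capped at 1. The example has $\rho=1$, $n=m^2$, $d=N^2$ and $s=\sqrt m$. There, the first term of (1) is of order $m^{-1/2}$, and (1) holds only in expectation.*

**Mixed privacy vs. the baselines.** Suppose $3\le s\le\sqrt m$, $K\ge sm$ and $d\ge s\rho N^2/m$. Then both baselines have rate $\Omega(s/m)$, while $\Psi(s)\le3/m$. In this range, confidence costs TailMix nothing, and its advantage grows to a factor of order $\sqrt m$. The dimension need not be huge: if $\rho N^2$ is of order $sm$, the condition on $d$ is $d\gtrsim s^2$.

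**Size of the public data.** Let $d\ge\rho n^2$, so that the private data alone is useless. For small $\alpha$, excess risk $\alpha L^2/c$ is attainable at failure probability $e^{-s}$ if and only if, up to constants,

$$m+K\gtrsim\frac s\alpha\qquad\text{and}\qquad m\gtrsim\frac1\alpha+\frac s{\sqrt\alpha}.$$

Without private data one needs $m\gtrsim s/\alpha$.

**Expected risk.** Integrating the tail replaces the geometric mean in (1) by a minimum, and the generalization gaps by an explicit term. This is the rate of [2, 3], here under quadratic growth of the population risk.

**Corollary 6.** *Under the assumptions of Theorem 3,*

$$\mathbb E\,\mathcal R(\hat w)-\mathcal R^*\le C\frac{L^2}c\Big(\frac1N+\min\Big\{\frac1m,\frac d{\rho N^2}\Big\}\Big).$$

**No curvature.** The same rate governs general convex problems.

**Corollary 7.** *For $L$-Lipschitz convex losses on a ball of radius $B$ and $s\ge3$, the minimax excess risk of $\rho$-private algorithms at failure probability $e^{-s}$ is $\Theta\big(LB\sqrt{\Psi(s)}\big)$.*

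## 5. Discussion

We have determined the minimax excess risk of mixed private convex learning as a function of the confidence level.

**Limitations.** The constants are large, and we report no experiments. As in the theorem of [1], $L$ and $c$ are known and the two datasets share a distribution. The algorithm for Corollary 7 needs to know $s$. Our lower bound holds for Gaussian and zero-concentrated privacy. We do not claim it for algorithms that satisfy only a single $(\epsilon,\delta)$ guarantee.

**Conclusions.** Worst-case expected risk hides a benefit of mixing. In high dimension, the public data sets the typical error, while the private data can remove most of the tail. With enough private data, the only extra cost of confidence comes from sub-populations that the public sample missed.

## References

[1] A. Golatkar, A. Achille, Y.-X. Wang, A. Roth, M. Kearns, S. Soatto. Mixed differential privacy in computer vision. CVPR 2022.

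[2] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. ICML 2024.

[3] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. arXiv:2403.03856.

[4] A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.

[5] A. Ganesh et al. Why is public pretraining necessary for private model training? ICML 2023.

[6] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.

[7] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.

[8] A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

[9] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. ICLR 2021.

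[10] P. Kairouz, M. Ribero, K. Rush, A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570.

[11] E. Amid et al. Public data-assisted mirror descent for private model training. ICML 2022.

[12] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS 2020.

[13] E. Hazan, S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. JMLR 2014.

[14] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.

[15] D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR 2021.

[16] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR 2011.

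[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[19] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[20] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[22] R. T. Rockafellar, R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. Stochastics, 1982.

## A. Differential privacy basics

**Lemma 8** ([20]).

1. *Adding $\mathcal N(0,\sigma^2I)$ noise to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-private.*
2. *The parameters $\rho$ add under adaptive composition and are preserved by post-processing.*
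3. *If two private datasets differ in $k$ records, the KL divergence between the outputs of a $\rho$-private algorithm is at most $\rho k^2$.*

Our lower bound uses only item 3, which also holds under $\rho$-zero-concentrated privacy [19].

**Proof of Proposition 5.** Fix the public data and the $b_t$. Algorithm 1 post-processes $T$ adaptive Gaussian queries of sensitivity $2/n$. Its privacy parameter is therefore $2T/(n^2\sigma^2)=K/(50n^2)\le\rho/50$.

Replacing a record changes the 1-strongly convex ERM objective by a $(2/n)$-Lipschitz function, so it moves the minimizer by at most $2/n$. Hence $y$ is $\rho/2$-private, and Algorithm 2 is $\rho$-private.

In Algorithms 3 and 4, each record is used in at most one call of Prox. Earlier calls do not depend on that record, and later calls are post-processing. ∎

**Adding or removing a record.** An algorithm that is $\rho$-private under addition and removal is $4\rho$-private under replacement, so Theorem 4 applies to it.

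Conversely, fix a nominal size $n$. Bring the input to this size by padding with zero-loss records or by uniform subsampling, and then shuffle it. Inputs that differ by one addition can be coupled so that the resulting tuples differ in at most one position. Gaussian privacy is equivalent to a family of $(\epsilon,\delta)$ inequalities, and these survive averaging over the coupling. So our algorithms can also be made $\rho$-private in the sense of [1].

## B. Proofs of the technical results

We use the following standard facts.

**Lemma 9.**

1. *([21]) If $Y_1,\dots,Y_n$ are independent centered vectors with $\|Y_i\|\le b$, then $\Pr[\|\frac1n\sum_iY_i\|^2\ge x]\le2e^{-nx/(2b^2)}$.*
2. *If $\xi\sim\mathcal N(0,I_d)$, then $\Pr[\|\xi\|>\sqrt d+\sqrt{2s}]\le e^{-s}$.*
3. *If $(Y_t)_{t\le T}$ is adapted and $\mathbb E_{t-1}e^{Y_t}\le1$ for all $t$, then $\Pr[\sum_tY_t>s]\le e^{-s}$.*
4. *([22]) Every subgradient of $\mathcal R$ at $u$ equals $\mathbb E\,\zeta(z)$ for some measurable selection $\zeta(z)\in\partial\ell(u,z)$.*

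We also need to know how the rate changes when the data is split.

**Lemma 10.** *For $0<f\le1$ and $a,s\ge1$,*

$$\Psi_{\lfloor fm\rfloor,\lfloor fn\rfloor}(as)\le24(a/f)^2\,\Psi_{m,n}(s),\qquad\Psi_{m,n}(s)\ge\frac1{N+1}.$$

*Proof.* The second claim follows from $m+K\le N$. For the first, let

$$\Psi^\circ=\min\Big\{1,\ \frac sm,\ \frac sK+\frac d{\rho n^2},\ \frac sK+\frac1m+\frac{s^2}{m^2}\Big\}.$$

We have $\Psi\le3\Psi^\circ$, because $\frac1m+\frac{s^2}{m^2}\le\frac{2s}m$ when $s\le m$. We have $\Psi^\circ\le2\Psi$, because $m+K\le2\max\{m,K\}$.

Consider the entry that attains the minimum in $\Psi^\circ$. If it involves $m$ and $fm<1$, or involves $n$ and $fn<1$, then it is at least $f$, and the claim follows from $\Psi\le1$. Otherwise, each sample size it involves shrinks by a factor of at most $2/f$, so the entry grows by a factor of at most $4a^2/f^2$. ∎

### B.1. The proximal step

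We work in the normalized units of Sec. 3.2. Let $F=\mathcal R+\frac12\|\cdot\|^2$, so that $u$ minimizes $F$ on $\mathcal W\ni0$.

From $F(0)\ge F(u)+\frac12\|u\|^2$ we get $\|u\|^2\le\mathcal R(0)-\mathcal R(u)\le\|u\|$. Thus $u\in\mathcal V$, and the same argument applies to any regularized ERM.

On $\mathcal V$ we have $\|g(w,z)\|\le2$. The mean $G(w)=\mathbb E\,g(w,z)$ is a subgradient of $F$, so

$$\langle G(w),w-u\rangle\ge F(w)-F(u)+\tfrac12\|w-u\|^2\ge\|w-u\|^2.\tag{2}$$

Define the *real process* to be the loop of Algorithm 1, run with an unlimited i.i.d. public stream. It agrees with the algorithm whenever $\sum_tb_t\le m$. The *ideal process* is the same, except that $h_t=G(w_t)+\sigma\xi_t$.

**Lemma 11** (Reusing the private data). *For every event $E$, $\Pr_{\rm real}[E]\le2\sqrt{\Pr_{\rm ideal}[E]}$.*

*Proof.* Draw the private data in the ideal process too, independently of everything else. Put

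$$\Delta_t=\frac1{\sigma n}\sum_i\big(g(w_t,z_i)-G(w_t)\big),\qquad Q=\sum_t\|\Delta_t\|^2,\qquad Y=\sum_t\langle\Delta_t,\xi_t\rangle.$$

Given the data, the coins $b_1,\dots,b_T$ and $h_1,\dots,h_{t-1}$, the two laws of $h_t$ are Gaussians whose means differ by $\sigma\Delta_t$. So the real law has density $\Lambda=e^{Y-Q/2}$ with respect to the ideal law.

All expectations below are under the ideal law. Successive conditioning gives $\mathbb E\,e^{4Y-8Q}=1$. By Cauchy–Schwarz,

$$\mathbb E\Lambda^2=\mathbb E\big[e^{2Y-4Q}e^{3Q}\big]\le\big(\mathbb E\,e^{6Q}\big)^{1/2}.$$

The ideal iterates are independent of the private data. Given the iterates, $(\Delta_t)_{t\le T}\in\mathbb R^{dT}$ is an average of $n$ independent centered vectors. Since $g(w,z)-G(w)=\nabla\ell(w,z)-\mathbb E\nabla\ell(w,z)$, each has squared norm at most $4T/\sigma^2\le n/25$.

Lemma 9(1) now gives $\Pr[Q\ge x]\le2e^{-12x}$, so $\mathbb E\,e^{6Q}\le3$. Finally,

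$$\Pr\nolimits_{\rm real}[E]=\mathbb E[\Lambda1_E]\le3^{1/4}\sqrt{\Pr\nolimits_{\rm ideal}[E]}.\qquad∎$$

The next lemma is the core of the upper bound.

**Lemma 12** (Dimension-free estimate). *Let $1\le m\le K$, $s\ge1$ and $\psi=\frac1m+\frac{s^2}{m^2}+\frac sK$. With probability at least $1-e^{-s}$, the output of Algorithm 1 satisfies*

$$\|\bar w-u\|\le\tfrac14\|u\|+C\sqrt\psi.$$

*Proof.* Since $\|\bar w-u\|\le2$, the claim is trivial when $5s>m$. We show that, for every $1\le s\le m$, the ideal process satisfies both the stated bound and $\sum_tb_t\le m$ with probability at least $1-4e^{-s}$. Applying this with $2s+3\le5s$ in place of $s$, and then Lemma 11, proves the lemma, because $4e^{-3/2}<1$.

Let $\mathbb E_{t-1}$ condition on the coins, public samples and noise of steps $1,\dots,t-1$. Write

$$A_t=I+S_t,\qquad e_t=w_t-u,\qquad\Phi_t=\|e_t\|^2_{A_t^{-1}},\qquad X_t=\langle g_t,A_t^{-1}e_t\rangle.$$

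Since $A_t\succeq I$, we have $|X_t|\le2\sqrt{\Phi_t}$.

*Step 1: one iteration.* Let $\gamma_t=\kappa/(1+\kappa\|g_t\|^2_{A_t^{-1}})$. Non-expansiveness of the projection and the Sherman–Morrison formula give

$$\Phi_{t+1}\le\|e_t-\eta v_t\|^2_{A_{t+1}^{-1}}=\|e_t-\eta v_t\|^2_{A_t^{-1}}-\gamma_t\big(X_t-\eta\langle g_t,A_t^{-1}v_t\rangle\big)^2.$$

We have $\gamma_t\ge\kappa/2$, because $\kappa\le1/4$. Also $\gamma_t\|g_t\|^2_{A_t^{-1}}\le1$. Using $(a-b)^2\ge a^2/2-b^2$ and Cauchy–Schwarz,

$$\Phi_{t+1}\le\Phi_t-2\eta\langle v_t,A_t^{-1}e_t\rangle-\frac\kappa4X_t^2+2\eta^2\|v_t\|^2_{A_t^{-1}}.$$

Now $S_tA_t^{-1}=I-A_t^{-1}$ and $\mathbb E_{t-1}X_t=p\langle G(w_t),A_t^{-1}e_t\rangle$. Therefore

$$\langle v_t,A_t^{-1}e_t\rangle=\langle G(w_t),e_t\rangle+\frac{X_t-\mathbb E_{t-1}X_t}{p}+\sigma\langle\xi_t,(I-A_t^{-1})e_t\rangle.$$

Combining these with (2) and $2\eta/p=512/m$, we obtain

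$$\Phi_{t+1}-\Phi_t+\eta\|e_t\|^2\le U_t+V_t+2\eta^2\|v_t\|^2_{A_t^{-1}},\tag{3}$$

where

$$U_t=\frac{512}m\Big(\mathbb E_{t-1}X_t-X_t-\frac r{8192}X_t^2\Big),\qquad V_t=-2\eta\sigma\langle\xi_t,(I-A_t^{-1})e_t\rangle-\eta\|e_t\|^2.$$

Fix a deterministic $M>\|u\|$, to be chosen in Step 5. Let $\tau$ be the first $t\le T$ with $\Phi_{t+1}>M^2$, and let $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before step $t$. Since $\Phi_1=\|u\|^2$, on this event $|X_t|\le2M$.

*Step 2: public fluctuations.* Let $\omega=\min\{r/8192,\,1/(4M)\}$. We have $e^{-x-x^2}\le1-x$ for $x\le1/2$. Hence, on $\{t\le\tau\}$,

$$\mathbb E_{t-1}\,e^{-\omega X_t-\omega^2X_t^2}\le1-\omega\,\mathbb E_{t-1}X_t\le e^{-\omega\mathbb E_{t-1}X_t}.$$

Apply Lemma 9(3) to $\omega(\mathbb E_{t-1}X_t-X_t-\omega X_t^2)1_{t\le\tau}$. With probability at least $1-e^{-s}$,

$$\sum_{t\le\tau}U_t\le\frac{512s}{m\omega}\le\frac{512s}m\Big(\frac{8192}r+4M\Big)\le\frac{M^2}2+C\psi.$$

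The last step uses AM–GM and $\frac s{mr}=\max\{\frac s{m^2},\frac sK\}\le\psi$.

*Step 3: privacy noise.* Since $\|(I-A_t^{-1})e_t\|\le\|e_t\|$, the Gaussian moment generating function gives $\mathbb E_{t-1}\exp\big(V_t/(2\eta\sigma^2)\big)\le1$. So with probability at least $1-e^{-s}$,

$$\sum_{t\le\tau}V_t\le2\eta\sigma^2s=6400\,s/K.$$

*Step 4: second-order terms.* We have

$$\Pr\Big[\sum_tb_t>m\Big]\le\binom Tmp^m\le(e/8)^m\le e^{-m}\le e^{-s}.$$

Outside this event, $\operatorname{tr}S_t\le4\kappa m=r$ for all $t$.

For any $S\succeq0$ with $\operatorname{tr}S\le r$,

$$\mathbb E\exp\big(\xi^\top S\xi/(4r)\big)=\det\big(I-S/(2r)\big)^{-1/2}\le e^{1/2}.$$

Hence, by Lemma 9(3), with probability at least $1-e^{-s}$,

$$\sum_{t\le T}1_{\operatorname{tr}S_t\le r}\ \xi_t^\top S_t\xi_t\le2rT+4rs\le6rT.$$

Because $S_tA_t^{-1}S_t\preceq S_t$,

$$\|v_t\|^2_{A_t^{-1}}\le3\big(4b_t/p^2+4\operatorname{tr}S_t+\sigma^2\xi_t^\top S_t\xi_t\big).$$

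On the two good events of this step, it follows that

$$2\eta^2\sum_{t\le T}\|v_t\|^2_{A_t^{-1}}\le6\eta^2\Big(\frac{4m}{p^2}+4rT+6\sigma^2rT\Big)\le C\Big(\frac1m+\frac rT+\frac rK\Big)\le\frac{3C}m.$$

*Step 5: conclusion.* Sum (3) over $t\le\tau$. With probability at least $1-4e^{-s}$,

$$\Phi_{\tau+1}+\eta\sum_{t\le\tau}\|e_t\|^2\le\|u\|^2+\frac{M^2}2+C_0\psi,$$

where $C_0$ is universal and does not depend on $M$. Choose $M^2=2\|u\|^2+2C_0\psi$, so that the right side equals $M^2$. Then $\Phi_{\tau+1}\le M^2$, which forces $\tau=T$. Therefore

$$\|\bar w-u\|^2\le\frac1T\sum_{t\le T}\|e_t\|^2\le\frac{M^2}{32}=\frac{\|u\|^2+C_0\psi}{16}.\qquad∎$$

**Lemma 13** (Accuracy of Prox). *In the original units, the output $\hat u$ of $\mathrm{Prox}(x,\lambda)$ lies in $\mathcal W$ and satisfies $\|\hat u-u\|\le2L/\lambda$. For every $s\ge1$, with probability at least $1-e^{-s}$,*

$$\|\hat u-u\|\le\tfrac14\|x-u\|+C\frac L\lambda\sqrt{\Psi(s)}.$$

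*Proof.* Normalize as before. Both $u$ and $\hat u$ lie in $\mathcal V$. This proves the first claim and settles the case $\Psi(s)=1$.

By optimality of $u$ and Lemma 9(4), there is a selection $\zeta(z)\in\partial\ell(u,z)$ with $\langle\mathbb E\zeta+u,w-u\rangle\ge0$ for all $w\in\mathcal W$. Let $\tilde u$ be the regularized ERM of $k$ samples, and let $\bar\zeta$ be the average of $\zeta$ over them. Strong convexity of the empirical objective gives

$$\|\tilde u-u\|^2\le\langle\bar\zeta+u,u-\tilde u\rangle\le\langle\bar\zeta-\mathbb E\zeta,u-\tilde u\rangle.$$

By Lemma 9(1), $\|\tilde u-u\|\le\sqrt{8s/k}$ with probability at least $1-2e^{-s}$. This handles the case $m>K$, where $s/m\le2s/(m+K)$.

Now let $m\le K$ and $n\ge1$. The same bound and Lemma 9(2) show that, with probability at least $1-3e^{-s}$,

$$\operatorname{dist}(u,\mathcal B)=(\|y-u\|-r_0)_+\le C\sqrt{s/K}.$$

Projections are non-expansive and $\mathcal B$ has diameter $2r_0$, so

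$$\|\hat u-u\|\le\|\Pi_{\mathcal B}\bar w-\Pi_{\mathcal B}u\|+\operatorname{dist}(u,\mathcal B)\le\min\{2r_0,\|\bar w-u\|\}+C\sqrt{s/K}.$$

If $m=0$, the bound $2r_0$ suffices. Otherwise, apply Lemma 12 as well. Since $s/K\le2s/(m+K)$, the claimed bound holds with probability at least $1-4e^{-s}$. In all cases, replacing $s$ by $s+2$ and using Lemma 10 finishes the proof. ∎

### B.2. Upper bounds

Privacy is Proposition 5. Each call of Prox uses fresh data, so Lemma 13 applies conditionally on the earlier calls.

In either loop, apply Lemma 13 to call $k$ with $s+k\le2ks$ in place of $s$. The failure probabilities in a loop sum to less than $e^{-s}$. By Lemma 10, outside these failures, call $k$ with center $x$ and parameter $\lambda$ satisfies

$$\|\hat u-u\|\le\tfrac14\|x-u\|+Ck2^k\frac L\lambda\sqrt{\Psi(s)}.\tag{4}$$

**Proof of Theorem 2.** Let $\lambda_k=8^{k-1}\lambda$. Let $u_k$ and $E_k$ be the minimizer and the minimum of $\mathcal R(w)+\frac{\lambda_k}2\|w-x_{k-1}\|^2$ on $\mathcal W$. By (4) and $(a+b)^2\le2a^2+2b^2$,

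$$\begin{aligned}E_{k+1}&\le\mathcal R(u_k)+4\lambda_k\|u_k-x_k\|^2\\&\le\mathcal R(u_k)+\frac{\lambda_k}2\|u_k-x_{k-1}\|^2+Ck^24^k\frac{L^2}{\lambda_k}\Psi(s)\\&=E_k+8Ck^22^{-k}\frac{L^2}\lambda\Psi(s).\end{aligned}$$

Summing gives $E_J\le E_1+C\frac{L^2}\lambda\Psi(s)$, and $E_1$ is the minimum in the statement. Finally, by the first claim of Lemma 13,

$$\mathcal R(x_J)\le\mathcal R(u_J)+\frac{2L^2}{\lambda_J}\le E_J+16\cdot8^{-J}\frac{L^2}\lambda,$$

and $8^{-J}\le1/(N+1)\le\Psi(s)$. ∎

**Proof of Theorem 3.** Write $\delta(x)=\operatorname{dist}(x,\mathcal W^*)$. Quadratic growth and the Lipschitz bound give $\delta(x)\le2L/c$ on $\mathcal W$.

Let $u$ be the exact proximal point of $x$ with $\lambda=c/64$. Comparing $u$ with the minimizer nearest to $x$ gives

$$\frac c2\delta(u)^2+\frac\lambda2\|u-x\|^2\le\frac\lambda2\delta(x)^2.$$

Thus $\delta(u)\le\delta(x)/8$ and $\|u-x\|\le\delta(x)$. By (4), call $k$ returns a point $\hat u$ with

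$$\delta(\hat u)\le\tfrac38\delta(x)+Ck2^k\frac Lc\sqrt{\Psi(s)}.$$

The calls run from $k=J$ down to $k=1$. So with probability at least $1-e^{-s}$, the loop ends at a point $x$ with

$$\delta(x)\le\Big(\frac38\Big)^J\frac{2L}c+C\frac Lc\sqrt{\Psi(s)}\sum_{k\ge1}\Big(\frac38\Big)^{k-1}k2^k\le C'\frac Lc\sqrt{\Psi(s)}.$$

Apply Theorem 2 with $w_{\rm ref}=x$ and $\lambda=c$, and Lemma 10 with $f=1/2$. With total probability at least $1-2e^{-s}$,

$$\mathcal R(\hat w)-\mathcal R^*\le\frac c2\delta(x)^2+C\frac{L^2}c\Psi(s)\le C''\frac{L^2}c\Psi(s).$$

Replacing $s$ by $s+1$ finishes the proof. ∎

### B.3. Lower bound

**Proof of Theorem 4.** Let $b=L/(2c)$, let $\mathcal W$ be the ball of radius $b$, and let $\ell(w,z)=\frac c2\|w-bz\|^2$ for $\|z\|\le1$. This loss is $L$-Lipschitz on $\mathcal W$. With $\theta=\mathbb Ez$ and $\hat\theta=\hat w/b$,

$$\mathcal R(\hat w)-\mathcal R^*=\frac{L^2}{8c}\|\hat\theta-\theta\|^2.\tag{5}$$

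We have $\Psi(s)\le\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1=\min\Big\{1,\frac s{m+K}\Big\},\quad\Psi_2=\min\Big\{1,\frac1m,\frac d{\rho n^2}\Big\},\quad\Psi_3=\min\Big\{1,\frac{s^2}{m^2},\frac d{\rho n^2}\Big\}.$$

For each $j$, it suffices to find a distribution under which $\|\hat\theta-\theta\|^2\ge\Psi_j/C$ with probability greater than $e^{-s}$.

*Two points ($\Psi_1$).* Let $\alpha=\frac14\sqrt{\Psi_1}$. Let $P_\pm$ be the distributions on $\{\pm1\}$, placed on the first coordinate axis, with means $\pm\alpha$. Then $\mathrm{KL}(P_+\|P_-)\le4\alpha^2$.

If $K=n$, the KL divergence between the two output laws is at most $4(m+K)\alpha^2$, by data processing.

Otherwise $K=\rho n^2$ and $\rho n<1$. Couple the private datasets so that they differ in $\mathrm{Bin}(n,\alpha)$ records. By the chain rule, convexity of KL and Lemma 8(3), the divergence is at most

$$4m\alpha^2+\rho(n\alpha+n^2\alpha^2)\le4(m+K)\alpha^2+\tfrac14.$$

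In both cases it is at most $(s+1)/4$. By the Bretagnolle–Huber inequality, under one of $P_\pm$ we have $\|\hat\theta-\theta\|\ge\alpha$ with probability at least $\frac14e^{-(s+1)/4}>e^{-s}$.

*Fingerprinting ($\Psi_2$).* Let $a=\frac1{30}\sqrt{\Psi_2}$, and draw $\vartheta$ uniformly from $[-a,a]^d$. Each of the $N$ samples is $x_i/\sqrt d$, where $x_i\in\{\pm1\}^d$ has independent coordinates and mean $\vartheta$. Put $\hat\vartheta=\sqrt d\,\hat\theta$. We may assume $\hat\vartheta\in[-a,a]^d$, since clipping only reduces the error. Define

$$\zeta_{ij}=\frac{a^2-\vartheta_j^2}{2(1-\vartheta_j^2)}\,(x_{ij}-\vartheta_j).$$

Given $\vartheta$, these variables are independent and centered, and each lies in an interval of length at most $a^2$.

Integration by parts gives $\mathbb E[\vartheta_jf(\vartheta)]=\mathbb E\big[\frac{a^2-\vartheta_j^2}2\,\partial_jf(\vartheta)\big]$. Apply this to the polynomial $f(\vartheta)=\mathbb E[\hat\vartheta_j\mid\vartheta]$. The score of $x_{ij}$ is $(x_{ij}-\vartheta_j)/(1-\vartheta_j^2)$, so

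$$\mathbb E\langle\hat\vartheta,\vartheta\rangle=\sum_{i=1}^N\mathbb E\langle\hat\vartheta,\zeta_i\rangle.$$

By Cauchy–Schwarz, the public indices contribute in total at most $a\sqrt d\cdot\sqrt{mda^4/4}=da^3\sqrt m/2$.

For a private index $i$, condition on $\vartheta$ and let $\hat\vartheta'$ be the output when $x_i$ is replaced by an independent copy. The KL divergence between the laws of $(\hat\vartheta,x_i)$ and $(\hat\vartheta',x_i)$ is at most $\rho$. Since $\hat\vartheta'$ is independent of $\zeta_i$, Hoeffding's lemma gives $\log\mathbb E\,e^{t\langle\hat\vartheta',\zeta_i\rangle}\le t^2da^6/8$. By the Donsker–Varadhan inequality,

$$\mathbb E\langle\hat\vartheta,\zeta_i\rangle\le\inf_{t>0}\Big(\frac\rho t+\frac{tda^6}8\Big)=a^3\sqrt{\rho d/2}.$$

Altogether,

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{a^2}3-\frac2d\,\mathbb E\langle\hat\vartheta,\vartheta\rangle\ge\frac{a^2}3-a^3\Big(\sqrt m+n\sqrt{2\rho/d}\Big)\ge\Big(\frac13-\frac{1+\sqrt2}{30}\Big)a^2\ge\frac{a^2}4.$$

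The squared error never exceeds $4a^2$. So it is at least $a^2/100$ with probability at least $0.06>e^{-3}$. The same then holds for some fixed $\vartheta$.

*A missed sub-population ($\Psi_3$).* Let $q=\frac14\sqrt{\Psi_3}$. If $nq<1$, then $q^2\le q\le\min\{1,s/m,1/n\}\le2\Psi_1$, and the two-point bound applies. So assume $nq\ge1$.

By a volume argument, the unit ball contains a $\frac14$-separated set $\mathcal U$ of at least $4^d$ points. For $v\in\mathcal U$, let $P_v$ put mass $q$ on $v$ and the rest on $0$. Its mean is $qv$. With probability at least $(1-q)^m\ge e^{-2qm}\ge e^{-s/2}$, all public samples are zero. This event is independent of the private data.

Fix the all-zero public dataset and draw $v$ uniformly from $\mathcal U$. Compare the output with the output on the all-zero private dataset. By convexity of KL and Lemma 8(3), the mutual information satisfies

$$I(v;\hat\theta)\le\rho(nq+n^2q^2)\le2\rho n^2q^2\le d/8.$$

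By Fano's inequality, for some $v$ we have $\|\hat\theta-qv\|\ge q/8$ with conditional probability at least

$$1-\frac{d/8+\log2}{d\log4}\ge0.4.$$

The unconditional probability is at least $0.4\,e^{-s/2}>e^{-s}$. ∎

### B.4. Corollaries

**Proof of Corollary 6.** Since $\Psi(s)\le s^2\Psi(1)$, integrating Theorem 3 bounds the expected excess risk by $C\frac{L^2}c\Psi(1)$. If $m\ge n$, then $\Psi(1)\le3/m\le6/N$. Otherwise $n\ge N/2$, and the claim follows from

$$\frac1{m+K}\le\frac1N+\min\Big\{\frac1m,\frac1{\rho n^2}\Big\}.\qquad∎$$

**Proof of Corollary 7.** For the upper bound, apply Theorem 2 with $w_{\rm ref}$ the center of the ball and $\lambda=L\sqrt{\Psi(s)}/B$.

For the lower bound, note that every distribution in Sec. B.3 has $\|\theta\|\le\sqrt{\Psi(s)}$. Use the same loss with $b=B/\sqrt{\Psi(s)}\ge B$ and $c=L/(2b)$, restricted to the ball of radius $B$. It is $L$-Lipschitz there, and its population minimizer $b\theta$ lies in that ball. So (5) still holds, and it gives a lower bound of order $\frac{L^2}c\Psi(s)=2LB\sqrt{\Psi(s)}$. ∎
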